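\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[A uniform backward error bound for doubling]{A uniform backward error bound for doubling algorithms for Riccati equations associated with $M$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the doubling algorithm ADDA, in exact arithmetic and with its parameters $\alpha,\beta>0$ in the usual range, for the algebraic Riccati equation associated with an arbitrary $M$-matrix of order $N$. We prove that the algorithm does not break down and that, once $2^k\ge 2N^4$, the residual of the $k$th iterate is entrywise at most $2N^4(\alpha+\beta)2^{-k}$ times the iterate. It follows that the iterate is exactly the minimal nonnegative solution for a perturbed $M$-matrix, with an explicit bound on the perturbation. No condition number, spectral gap or drift enters the bounds, and the factor $2^{-k}$ cannot be improved.
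\end{abstract}

\maketitle

\section{Introduction}

Consider the algebraic Riccati equation
\begin{equation}\label{NARE}
\cR(X):=XCX-XD-AX+B=0
\end{equation}
for an $m\times n$ matrix $X$, together with its dual
\begin{equation}\label{dual}
YBY-YA-DY+C=0.
\end{equation}
Here $A$ has order $m$, $D$ has order $n$, and
\begin{equation}\label{Km}
K=\begin{bmatrix} D & -C\\ -B & A\end{bmatrix}
\end{equation}
is an $M$-matrix.

Inequalities between matrices are entrywise, $\rho(\cdot)$ denotes the spectral radius, and $e$ is the vector of ones. By a $Z$-matrix we mean a real square matrix with no positive entry off the diagonal, and by an $M$-matrix one of the form $sI-T$ with $T\ge0$ and $s\ge\rho(T)$. Following \cite{guo13}, we call $K$ regular if $Kv\ge0$ for some $v>0$. A vector $v\in\mathbb R^{n+m}$ is always split into $v_1\in\mathbb R^n$ and $v_2\in\mathbb R^m$.

The standard method for \eqref{NARE} is the alternating-directional doubling algorithm (ADDA) of \cite{wwl12}, which contains the SDA of \cite{glx06} as the case $\alpha=\beta$. Choose
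\begin{equation}\label{par}
\alpha,\beta>0,\qquad \alpha\ge\max a_{ii},\qquad \beta\ge\max d_{ii},
\end{equation}
put $\Lambda=\diag(\alpha I_n,\beta I_m)$ and $\Lambda'=\diag(\beta I_n,\alpha I_m)$, and start from
\begin{equation}\label{init}
P=\begin{bmatrix}E_0&G_0\\H_0&F_0\end{bmatrix}
=\Lambda(K+\Lambda)^{-1}(\Lambda'-K)\Lambda'^{-1}\ge0 .
\end{equation}
The iteration is
\begin{equation}\label{adda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k, & G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k, & H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
We have scaled $E_0$ and $F_0$ as in \cite{np15}. Their original values are ours multiplied by $-\beta/\alpha$ and $-\alpha/\beta$, which has no effect on $G_k$ and $H_k$.

The theory of \eqref{NARE} was developed in \cite{guo01} for $K$ nonsingular or irreducible. For these matrices doubling converges quadratically, except in a critical case where it converges at least linearly with rate $1/2$ \cite{glx06,gim07,ccg09,wwl12}. For reducible singular matrices we have the next result. Its first part is from \cite{guo13} and its second part is from \cite{lg15}; see also \cite{gl16}.

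\begin{thm}\label{old}
If $K$ is a regular $M$-matrix, then \eqref{NARE} and \eqref{dual} have minimal nonnegative solutions $\Phi$ and $\Psi$, and $D-C\Phi$ and $A-B\Psi$ are $M$-matrices. Suppose in addition that the null spaces of $K$ and $K^T$ are spanned by single nonzero vectors $v$ and $u$ with $u_1^Tv_1\ne u_2^Tv_2$, and that $\alpha\ge\max a_{ii}>0$, $\beta\ge\max d_{ii}>0$. Then $I-\Phi\Psi$ is nonsingular, the ADDA is well defined, and $H_k\to\Phi$, $G_k\to\Psi$ quadratically.
\end{thm}

One reason given in \cite{guo13} for studying reducible singular matrices is that any difficulty they cause will be shared by the irreducible matrices near them. The results above do not settle this concern. They are asymptotic statements about a fixed $K$, and their constants deteriorate as $K$ approaches a critical or a reducible singular matrix. Thus they do not tell us how many steps are enough for all equations of a given size.

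The purpose of this paper is to answer that question in terms of the residual and the backward error. Let
\begin{equation}\label{const}
p=\min\{m,n\},\qquad c=3mnp(3p+2),
\end{equation}
so that $c<(m+n)^4$. For every $M$-matrix $K$ and all parameters satisfying \eqref{par}, we prove in Theorem \ref{main} that the ADDA is well defined and that, in exact arithmetic,
$$
0\le\cR(H_k)\le\frac{c(\alpha+\beta)}{2^k-c}\,H_k\qquad\text{whenever }2^k>c .
$$
We make no assumption about irreducibility, regularity or the null space, and we do not even assume that \eqref{NARE} has a solution. Because the bound is relative to each entry of $H_k$, however small, we can deduce that $H_k$ is the exact minimal nonnegative solution for a perturbed matrix that is again an $M$-matrix. Entrywise residuals are used to measure the accuracy of doubling in \cite{xl17}, but we know of no earlier bound for them that involves only $k$, the dimensions and the scale $\alpha+\beta$.

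A backward error bound free of condition numbers was recently found in \cite{dnr26} for the Richardson iteration on positive semidefinite linear systems. Our key inequality, Theorem \ref{height}, is closer to two results on finite Markov chains. One is the bound $n/t$ of \cite{npz} for the probability that a hitting time equals $t$. The other is the steepest increase property of phase-type densities \cite{oc99,yao02}. Both concern linear recursions or linear differential equations, whereas ours concerns a Riccati recursion.

\section{An inequality for a Riccati recursion}

In this section
$$
P=\begin{bmatrix}E&G\\H&F\end{bmatrix}
$$
is any nonnegative matrix with $E$ of order $n$ and $F$ of order $m$. We define
\begin{equation}\label{rec}
X_0=0,\qquad X_{l+1}=H+FX_l(I-GX_l)^{-1}E ,
\end{equation}
and write
$$
U_l=F(I-X_lG)^{-1},\qquad V_l=(I-GX_l)^{-1}E,\qquad \Delta_l=X_l-X_{l-1}.
$$
When $\rho(GX_l)<1$ for all $l$, the sequences $X_l$, $U_l$, $V_l$ are nonnegative and nondecreasing. Moreover, the identity
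$$
X(I-GX)^{-1}-Y(I-GY)^{-1}=(I-XG)^{-1}(X-Y)(I-GY)^{-1}
$$
gives
\begin{equation}\label{incr}
\Delta_{l+1}=U_l\Delta_lV_{l-1}\qquad(l\ge1).
\end{equation}

We need three lemmas. The first is of a familiar kind.

\begin{lem}\label{basic}
Suppose that $Pv<v$ and $u^TP<u^T$ for some $u,v>0$. Then for every $l\ge0$ the matrices $GX_l$, $U_l$, $V_l$ have spectral radii less than $1$, and $X_lv_1\le v_2$, $u_2^TX_l\le u_1^T$.
\end{lem}

\begin{proof}
Suppose that $X_l\ge0$ satisfies the last two inequalities, as $X_0$ does. Then $(I-GX_l)v_1\ge v_1-Gv_2>Ev_1$, so $\rho(GX_l)<1$ and $V_lv_1<v_1$. Hence
$$
X_{l+1}v_1=Hv_1+FX_lV_lv_1\le Hv_1+Fv_2\le v_2 .
$$
Similarly $u_2^T(I-X_lG)>u_2^TF$, so $u_2^TU_l<u_2^T$, and $X_{l+1}=H+U_lX_lE$ gives $u_2^TX_{l+1}\le u_2^TH+u_1^TE\le u_1^T$.
\end{proof}

The second lemma says that the last term of a certain sum cannot be much larger than the average term, in any entry. The sum over pairs of entries in its proof was suggested by potential arguments for regular branching programs \cite{brry14,lpv22}.

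\begin{lem}\label{last}
Let $0\le T_1\le\cdots\le T_r$ be matrices of order $q$ with $\rho(T_r)<1$, and let $b\ge0$. Define
$$
y_0=z_0=b,\qquad y_l=T_ly_{l-1},\qquad z_l=b+T_lz_{l-1}\qquad(1\le l\le r).
$$
Then $(r+1)y_r\le qz_r$.
\end{lem}

\begin{proof}
After a positive diagonal similarity we have $T_re\le e$, and thus $T_le\le e$ for all $l$. We first note that
\begin{equation}\label{zy}
z_l-z_{l-1}\ge y_l\qquad(1\le l\le r).
\end{equation}
This is an equality for $l=1$. For $l\ge2$ it follows by induction from
$z_l-z_{l-1}=T_lz_{l-1}-T_{l-1}z_{l-2}\ge T_l(z_{l-1}-z_{l-2})$.

For $x\ge0$ let
$$
g_l(x)=\sum_{a=1}^q\min\{x,z_l(a)\}.
$$
This function is concave and nondecreasing, with $g_l(0)=0$ and $g_l(x)\le qx$. It is enough to show that
\begin{equation}\label{claim}
(l+1)y_l(a)\le g_l(z_l(a))\qquad(1\le a\le q).
\end{equation}
For $l=0$ this is clear. If it holds for $l-1$, then Jensen's inequality, with $T_le\le e$ and $g_{l-1}(0)=0$, gives
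$$
l\,y_l(a)\le\sum_{a'}T_l(a,a')\,g_{l-1}(z_{l-1}(a'))
\le g_{l-1}\bigl((T_lz_{l-1})(a)\bigr)\le g_{l-1}(z_l(a)).
$$
Now compare $g_l(z_l(a))$ with $g_{l-1}(z_l(a))$ term by term. By \eqref{zy} no term of the first sum is smaller than the corresponding term of the second, and the $a$th term is larger by $z_l(a)-z_{l-1}(a)\ge y_l(a)$. This proves \eqref{claim}.
\end{proof}

The third lemma compares a random walk on an interval with the simple random walk.

\begin{lem}\label{toep}
Let $\tau_r\ge0$ for $r\in\mathbb Z$, with $\tau_0=0$ and $\sum_r\tau_r\le1$, and let $T=(\tau_{y-x})_{x,y=1}^M$. Then $\rho(T)<1$ and $\tr(I-T)^{-1}\le M(M+2)/3$.
\end{lem}

\begin{proof}
Write $I-T=S+Q$ with $S$ symmetric and $Q$ skew-symmetric. Let $J$ be the nilpotent Jordan block of order $M$. Then $S$ is a convex combination of the matrices
$$
S_r=I-\tfrac12\bigl(J^r+(J^r)^T\bigr),\qquad 1\le r\le M,
$$
where $S_M=I$. Up to a permutation, $S_r$ is a direct sum of matrices ${\rm tridiag}(-\frac12,1,-\frac12)$ whose orders add up to $M$. Such a matrix of order $\mu$ is positive definite, and the diagonal entries of its inverse are $2x(\mu+1-x)/(\mu+1)$, $1\le x\le\mu$, with sum $\mu(\mu+2)/3$. Hence $\tr S_r^{-1}\le M(M+2)/3$.

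It follows that $S$ is positive definite and, since the trace of the inverse is convex on positive definite matrices, that $\tr S^{-1}\le M(M+2)/3$. All eigenvalues of $T$ therefore have real part less than $1$, so $\rho(T)<1$ by the Perron--Frobenius theorem. Finally, the symmetric part of $(S+Q)^{-1}$ is $(S+Q^TS^{-1}Q)^{-1}$, whose trace is at most $\tr S^{-1}$.
\end{proof}

We will use the description of \eqref{rec} by paths, which is well known for quasi-birth-death processes and fluid queues \cite{lr93,bnp18}. Call the first $n$ indices of $P$ \emph{down phases} and the last $m$ \emph{up phases}. A \emph{state} is a pair $(x,a)$ of a level $x\in\mathbb Z$ and a phase $a$; it is an up state or a down state according to $a$. For any phases $a,b$ there is a step of weight $P_{ab}$ from $(x,a)$ to $(x',b)$, where
$$
x'=\begin{cases}
x+1&\text{if $a$ and $b$ are up phases (an $F$-step)},\\
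x-1&\text{if $a$ and $b$ are down phases (an $E$-step)},\\
x&\text{otherwise (a $G$-step or an $H$-step)}.
\end{cases}
$$
The weight of a path is the product of the weights of its steps.

An \emph{excursion at level $x$} is a path from an up state at level $x$ to a down state at level $x$ whose intermediate states all lie above level $x$. Its \emph{height} is the number of different levels it visits. An excursion is either a single $H$-step, or it consists of an $F$-step, one or more excursions at level $x+1$ separated by $G$-steps, and an $E$-step. Consequently $X_l(i,j)$ is the total weight of the excursions at level $0$ from phase $i$ to phase $j$ of height at most $l$, and $\Delta_l(i,j)$ is the total weight of those of height exactly $l$.

\begin{thm}\label{height}
Let $P\ge0$ with $\rho(P)\le1$, and suppose that $\rho(GX_l)<1$ for all $l\ge0$. Then, with $c$ as in \eqref{const},
\begin{equation}\label{key}
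t\,(X_t-X_{t-1})\le c\,X_t\qquad(t\ge1).
\end{equation}
\end{thm}

\begin{proof}
We begin with some reductions. If $P$ is replaced by $\theta P$ and $\theta\uparrow1$, each $X_l$ converges to its value for $P$. So we may assume that $\rho(P)<1$, and then Lemma \ref{basic} applies. The matrices $X_l^T$ are generated by
$\left[\begin{smallmatrix}F^T&G^T\\H^T&E^T\end{smallmatrix}\right]$,
which is permutation similar to $P^T$. So we may assume that $p=m$. The inequality \eqref{key} is not affected by a positive diagonal similarity of $P$, so we may also assume that $Pe\le e$. The weights are then the transition probabilities of a Markov chain with killing.

Since \eqref{key} is trivial for $t\le c$, we take $t\ge9m^2$. Put
$$
d=\lfloor t/(3m)\rfloor\ge3m,\qquad s=2md .
$$
Then $3md\le t<(3m+1)d$ and $t-s\ge t/3$.

By a subexcursion of an excursion $\omega$ we mean a consecutive piece of $\omega$, possibly all of it, that is an excursion at some level. Let $\nu(\omega)$ be the number of subexcursions of height exactly $s$. Let $W_l$ be defined as the same sum over excursions as $X_l$, but with the weight of each $\omega$ multiplied by $\nu(\omega)$. We will show that
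\begin{equation}\label{two}
(t-s+1)\Delta_t\le mn\,W_t\qquad\text{and}\qquad W_t\le m(3m+2)X_t .
\end{equation}
These two inequalities give \eqref{key}.

\emph{The first inequality.} The decomposition of an excursion described above shows that $W_s=\Delta_s$ and
$$
W_{l+1}=\Delta_s+U_lW_lV_l\ge\Delta_s+U_lW_lV_{l-1}\qquad(l\ge s).
$$
We apply Lemma \ref{last} on the space of $m\times n$ matrices, with $q=mn$, $r=t-s$, $b=\Delta_s$ and
$$
T_l(Y)=U_{s+l-1}\,Y\,V_{s+l-2}.
$$
The matrices of these maps are nonnegative and nondecreasing in $l$, and their spectral radii are less than $1$ by Lemma \ref{basic}. We have $y_l=\Delta_{s+l}$ by \eqref{incr}, and $z_l\le W_{s+l}$ by induction. The first inequality in \eqref{two} follows.

\emph{The second inequality.} Mark the levels congruent to $-1$ modulo $d$. Exactly $M=3m$ of the levels $0,\dots,t-1$ are marked. For an up phase $a$, let $\Gamma_a$ be the set of states with phase $a$ on marked levels. Call a visit of a path to a state of $\Gamma_a$ \emph{fresh} if it is the first visit to $\Gamma_a$, or if the preceding visit to $\Gamma_a$ was to a different state. Let $\varphi_z$ be the number of fresh visits to the state $z$.

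A subexcursion of height $s$ visits an up state on each of $s$ consecutive levels, and $2m$ of these levels are marked. If it visits $q_a$ different states of $\Gamma_a$, then it contains at least $q_a-1$ fresh visits to $\Gamma_a$. Since $\sum_aq_a\ge2m$, it contains at least $m$ fresh visits in all. Two different subexcursions are either disjoint or nested, and in the second case their heights differ. Therefore
\begin{equation}\label{count}
m\,\nu\le\sum_a\sum_{z\in\Gamma_a}\varphi_z .
\end{equation}

Fix an up phase $i$ and a down phase $j$. Start the chain at $(0,i)$, and stop it when it reaches level $t$ or a down state at level $0$. Let $\Omega$ be the event that it stops at $(0,j)$. Then
$$
\mathbb P(\Omega)=X_t(i,j),\qquad \mathbb E[\nu\,1_\Omega]=W_t(i,j).
$$

Now fix $a$. The states of the successive fresh visits to $\Gamma_a$ before stopping form a Markov chain with killing on $M$ states. Let $\widehat T$ be its transition matrix. For the chain that is not stopped, let $\tau_r$ be the probability that, from a state of $\Gamma_a$, the first different state of $\Gamma_a$ to be visited lies $rd$ levels higher. By translation invariance $\tau_r$ does not depend on the starting state, and clearly $\tau_0=0$ and $\sum_r\tau_r\le1$. Stopping only removes paths, so $0\le\widehat T\le T$ with $T$ as in Lemma \ref{toep}.

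Let $z$ be one of the $M$ states, and let $h(z)$ be the probability of $\Omega$ when the chain starts at $z$. The time of each fresh visit to $z$ is a stopping time. So the strong Markov property gives
\begin{align*}
\mathbb E[\varphi_z1_\Omega]=\mathbb E[\varphi_z]\,h(z)
&=\mathbb P(z\text{ is visited})\,(I-\widehat T)^{-1}(z,z)\,h(z)\\
&=(I-\widehat T)^{-1}(z,z)\,\mathbb P(z\text{ is visited and }\Omega\text{ occurs})\\
&\le(I-T)^{-1}(z,z)\,X_t(i,j).
\end{align*}
By Lemma \ref{toep}, the sum over $z\in\Gamma_a$ is at most $m(3m+2)X_t(i,j)$. Summing over the $m$ phases $a$ and using \eqref{count}, we obtain the second inequality in \eqref{two}.
\end{proof}

\section{The result}

We return to \eqref{NARE}, and recall two standard facts (compare \cite{guo01,guo13}). The first is the identity
\begin{equation}\label{diff}
\cR(X)-\cR(Y)=(A-XC)(Y-X)+(Y-X)(D-CY).
\end{equation}
The second is a comparison principle, valid for any $Z$-matrix $K$:
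\begin{equation}\label{comp}
\begin{gathered}
\text{if $Y\ge0$ and $\cR(Y)\le0$, then \eqref{NARE} has a}\\
\text{minimal nonnegative solution $\Phi$, and $\Phi\le Y$.}
\end{gathered}
\end{equation}
Indeed, for large $\mu$ the map $X\mapsto X+\cR(X)/\mu$ preserves order on nonnegative matrices. Its iterates from $0$ increase and stay below every such $Y$.

\begin{thm}\label{main}
Let $K$ in \eqref{Km} be any $M$-matrix and let $\alpha,\beta$ satisfy \eqref{par}. Then the ADDA is well defined, $I-G_kH_k$ and $I-H_kG_k$ are nonsingular $M$-matrices, and $0\le H_k\le H_{k+1}$ for all $k\ge0$. For every $k$ with $2^k>c$, the following statements hold with
$$
\varepsilon_k=\frac{c(\alpha+\beta)}{2^k-c}.
$$
\begin{itemize}
\item[(i)] $0\le\cR(H_k)\le\varepsilon_kH_k$.
\item[(ii)] The matrix
$$
\widetilde K=\begin{bmatrix}D&-C\\-\widetilde B&A+\varepsilon_kI\end{bmatrix},
\qquad \widetilde B=B+\varepsilon_kH_k-\cR(H_k),
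$$
is an $M$-matrix with $0\le\widetilde B-B\le\varepsilon_kH_k$, and $H_k$ is the minimal nonnegative solution of the Riccati equation associated with $\widetilde K$. If $Kv\ge0$ for some $v>0$, then $\widetilde Kv\ge0$ and $|\widetilde K-K|v\le2\varepsilon_kv$.
\item[(iii)] The minimal nonnegative solution $\Phi_k$ of the equation associated with $K+\frac12\varepsilon_kI$ satisfies $\Phi_k\le H_k$. If \eqref{NARE} has a nonnegative solution, then it has a minimal one $\Phi$, and
$$
\Phi_k\le H_k\le\Phi,\qquad \lim_{k\to\infty}H_k=\Phi .
$$
Otherwise the sequence $H_k$ is unbounded.
\end{itemize}
The corresponding statements hold for $G_k$ and the dual equation \eqref{dual}.
\end{thm}

\begin{proof}
Interchanging $A$ with $D$, $B$ with $C$, and $\alpha$ with $\beta$ interchanges $H_k$ with $G_k$. So we only consider $H_k$. We use the notation of Section 2 for the matrix $P$ in \eqref{init}, and put $\gamma=\alpha+\beta$. A direct computation gives
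\begin{equation}\label{IP}
I-P=\frac{\gamma}{\alpha\beta}\Lambda(K+\Lambda)^{-1}K=\frac{\gamma}{\alpha\beta}K(K+\Lambda)^{-1}\Lambda .
\end{equation}

\emph{Step 1: the ADDA is well defined and $H_k=X_{2^k}$.}
Permute $K$ to block triangular form, with diagonal blocks that are irreducible or of order one. The same permutation makes $P$ block triangular. Each diagonal block $P'$ of $P$ is obtained from the corresponding block $K'$ of $K$ by \eqref{init}, with $\Lambda$ and $\Lambda'$ restricted to the block. There is a vector $v>0$ with $K'v\ge0$, and then $P'v\le v$ by \eqref{IP}. Hence $\rho(P)\le1$.

We claim that the matrix of step weights, restricted to any finite interval of levels, has spectral radius less than $1$. A closed path of positive weight uses the phases of a single block $K'$, and it uses both up and down phases. So it is enough to prove the claim for the states belonging to such a block. This block is irreducible of order at least $2$. Thus $(K'+\Lambda)^{-1}>0$, the matrix $\Lambda'-K'\ge0$ has no zero column, and so $P'>0$. A diagonal similarity makes $P'$ substochastic, and from every state the resulting chain can leave the interval by $F$-steps or by $E$-steps. The claim follows.

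Consequently, the weights of all paths between two states within a finite interval of levels have a finite sum. In particular $\sum_r(GX_l)^r$ converges for each $l$. So $\rho(GX_l)<1$, and Theorem \ref{height} applies.

Consider now the paths whose intermediate states lie on the levels $1,\dots,l-1$. Let $H^{(l)}$ and $F^{(l)}$ be the matrices of their total weights from up states at level $0$ to down states at level $0$ and to up states at level $l$, respectively. Let $E^{(l)}$ and $G^{(l)}$ be those from down states at level $l$ to down states at level $0$ and to up states at level $l$, respectively. For $l=1$ these are the blocks of $P$, and $H^{(l)}=X_l$ for all $l$. Cut the paths for $2l$ at their visits to level $l$. This shows that $\sum_r(G^{(l)}H^{(l)})^r$ converges, and that the four matrices for $2l$ are obtained from those for $l$ by \eqref{adda}. Hence the ADDA is well defined, $\rho(G_kH_k)<1$, and $H_k=X_{2^k}$.

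\emph{Step 2: nonsingular $K$.}
Let $u,v>0$ be any vectors with $u^TK>0$ and $Kv>0$. By \eqref{IP}, Lemma \ref{basic} applies to them. Therefore
\begin{equation}\label{Xv}
X_lv_1\le v_2,\qquad (D-CX_l)v_1>0,\qquad u_2^T(A-X_lC)>0 .
\end{equation}
In particular $D-CX_l$ and $A-X_lC$ are nonsingular $M$-matrices.

We next relate the residuals to the increments. (Residual recursions of this type are familiar from ADI methods \cite{bbks18}.) Fix $l$ and write
$$
X=X_l,\quad X^+=X_{l+1},\quad \Delta=X^+-X,\quad V=(\beta/\alpha)V_l,\quad Z=X^++XV .
$$
By \eqref{init} and \eqref{rec},
$$
(K+\Lambda)^{-1}(\Lambda'-K)\begin{bmatrix}I\\XV\end{bmatrix}
=\begin{bmatrix}(\beta/\alpha)E&G\\H&(\alpha/\beta)F\end{bmatrix}\begin{bmatrix}I\\XV\end{bmatrix}
=\begin{bmatrix}V\\X^+\end{bmatrix}.
$$
Since $\Lambda+\Lambda'=\gamma I$, this is equivalent to
\begin{align}
(D+\alpha I)(I+V)-CZ&=\gamma I,\label{r1}\\
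-B(I+V)+(A+\beta I)Z&=\gamma XV.\label{r2}
\end{align}
Multiply \eqref{r1} on the left by $X$, add \eqref{r2}, and use $Z=X(I+V)+\Delta$. Then do the same with $X^+$, using $Z=X^+(I+V)-\Delta V$. We obtain
\begin{align}
\cR(X)(I+V)&=(A+\beta I-XC)\Delta,\label{r3}\\
\cR(X^+)(I+V)&=(\alpha I-A+X^+C)\Delta V.\label{r4}
\end{align}
The matrix $A+\beta I-XC$ has a nonnegative inverse. If $(I+V)w=0$, then $\Delta w=0$ by \eqref{r3}, so $Zw=0$, and $w=0$ by \eqref{r1}. Thus $I+V$ is nonsingular. Eliminating $\Delta$ from \eqref{r3} and \eqref{r4} gives
$$
\cR(X^+)=(\alpha I-A+X^+C)(A+\beta I-XC)^{-1}\,\cR(X)\,V .
$$
Since $\cR(X_0)=B\ge0$ and $\alpha I-A\ge0$, it follows that $\cR(X_l)\ge0$ for all $l$. As $V\ge0$ and $A-XC\le\alpha I$, \eqref{r3} now yields
\begin{equation}\label{res}
0\le\cR(X_l)\le\gamma\,(X_{l+1}-X_l).
\end{equation}

Theorem \ref{height} with $t=l+1$ gives $(l+1-c)(X_{l+1}-X_l)\le cX_l$. Taking $l=2^k$, we get (i). In particular $B\le\widetilde B\le B+\varepsilon_kH_k$, so $\widetilde K$ is a $Z$-matrix and
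\begin{equation}\label{Kv}
\widetilde Kv\ge Kv+\varepsilon_k\begin{bmatrix}0\\v_2-H_kv_1\end{bmatrix},
\qquad
|\widetilde K-K|v\le\varepsilon_k\begin{bmatrix}0\\v_2+H_kv_1\end{bmatrix}.
\end{equation}
By \eqref{Xv} we have $\widetilde Kv>0$, so $\widetilde K$ is an $M$-matrix.

By Theorem \ref{old}, $\Phi$ exists and $D-C\Phi$ is an $M$-matrix. By \eqref{diff} and \eqref{res},
$$
(A-X_lC)(\Phi-X_l)+(\Phi-X_l)(D-C\Phi)=\cR(X_l)\ge0 .
$$
The matrix of the Sylvester operator on the left is a nonsingular $M$-matrix, so $X_l\le\Phi$. In view of \eqref{comp},
\begin{equation}\label{below}
X_l\le Y\quad\text{whenever } Y\ge0 \text{ and } \cR(Y)\le0 .
\end{equation}

\emph{Step 3: general $K$.}
Apply Step 2 to $K+\delta I$, with parameters $\alpha+\delta$ and $\beta+\delta$, and let $\delta\downarrow0$. By Step 1 the matrices inverted in \eqref{rec} are nonsingular at $\delta=0$, so each $X_l$ is continuous there. The set of $M$-matrices is closed. Hence (i) holds for $K$, and $\widetilde K$, $D-CH_k$ and $A-H_kC$ are $M$-matrices. Statement \eqref{below} also holds for $K$, because $\cR(Y)\le0$ implies $\cR(Y)-2\delta Y\le0$. If $Kv\ge0$ with $v>0$, then $(K+\delta I)v>0$, and so $H_kv_1\le v_2$ in the limit. The last statement in (ii) then follows from \eqref{Kv}.

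The residual of $H_k$ for the equation associated with $\widetilde K$ is
$\cR(H_k)-\varepsilon_kH_k+\widetilde B-B=0$.
By \eqref{comp}, this equation has a minimal nonnegative solution $\widetilde\Phi\le H_k$. By \eqref{diff},
$$
(A+\varepsilon_kI-H_kC)(\widetilde\Phi-H_k)+(\widetilde\Phi-H_k)(D-C\widetilde\Phi)=0 .
$$
Here $A+\varepsilon_kI-H_kC$ is a nonsingular $M$-matrix, and the $Z$-matrix $D-C\widetilde\Phi\ge D-CH_k$ is an $M$-matrix. The Sylvester operator is therefore nonsingular, and $\widetilde\Phi=H_k$. This completes the proof of (ii).

The residual of $H_k$ for the equation associated with $K+\frac12\varepsilon_kI$ is $\cR(H_k)-\varepsilon_kH_k\le0$, so $\Phi_k\le H_k$ by \eqref{comp}. If the nondecreasing sequence $H_k$ is bounded, then its limit solves \eqref{NARE} by (i), and it is the minimal nonnegative solution by \eqref{below}. Conversely, by \eqref{below}, any nonnegative solution bounds the sequence. This proves (iii).
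\end{proof}

Theorem \ref{main} gives a number of steps that is enough for all equations of a given size. For $\eta>0$ we have $\varepsilon_k\le\eta(\alpha+\beta)$ as soon as
\begin{equation}\label{steps}
k\ge4\log_2(m+n)+\log_2(1+1/\eta).
\end{equation}
Suppose that $Ke\ge0$, as in the application to fluid queues, and that we use $\alpha=\max a_{ii}>0$ and $\beta=\max d_{ii}>0$. Then $\alpha+\beta\le2\|K\|_\infty$. For $k$ as in \eqref{steps}, $H_k$ is thus the exact minimal nonnegative solution for an $M$-matrix $\widetilde K$ with
$$
\widetilde Ke\ge0,\qquad \|\widetilde K-K\|_\infty\le4\eta\|K\|_\infty .
$$
For example, $94$ steps are enough for $\eta=2^{-53}$ and all $m+n\le1024$, however close $K$ is to a critical or a reducible matrix. By (iii), the error in each entry of $H_k$ is then no larger than the change in that entry of $\Phi$ caused by adding $\eta\|K\|_\infty$ to the diagonal of $K$. These statements concern exact arithmetic; rounding errors are studied in \cite{np15,xl17}. Note also that $\widetilde B$ may have more nonzero entries than $B$, and that the perturbed matrices for $H_k$ and $G_k$ are in general different.

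The factor $2^{-k}$ cannot be improved, even for the normwise backward error. Take $A=B=C=D=\diag(1,\delta)$ with $0<\delta\le1$, and $\alpha=\beta=1$. Then $Ke=0$, $\Phi=I$, and \eqref{rec} gives
$$
X_l=\diag\Bigl(\frac{2l}{1+2l},\ \frac{2\delta l}{1+2\delta l}\Bigr).
$$
For $\delta=2^{-k-1}$ the $(2,2)$ entries of $H_k$ and $\cR(H_k)$ are $1/2$ and $2^{-k-3}$. If $H_k$ solves the Riccati equation associated with any matrix $\widehat K$, then
$$
\cR(H_k)=\begin{bmatrix}H_k&I\end{bmatrix}(\widehat K-K)\begin{bmatrix}I\\H_k\end{bmatrix},
$$
and so $\|\widehat K-K\|_\infty\ge2^{-k-4}$. Since $\|\Phi-H_k\|_\infty=1/2$ here, the example also shows that no bound on the forward error can tend to zero uniformly in $K$.

The constant in (i) must grow with the dimension. Let $J_m$ and $J_n$ be upper triangular nilpotent Jordan blocks. Take $A=-J_m$, $D=-J_n$, $C=0$ and $\alpha=\beta=1$, and let the only nonzero entry of $B$ be a $1$ in position $(m,1)$. Then
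$$
\cR(X_l)=F^lBE^l,\qquad X_{l+1}-X_l=2(I-J_m)^{-1}\cR(X_l)(I-J_n)^{-1},
$$
with $F=(I-J_m)^{-1}(I+J_m)$ and $E=(I-J_n)^{-1}(I+J_n)$. The $(1,n)$ entry of $\cR(X_l)$ is a polynomial in $l$ of degree $m+n-2$, and all other entries have lower degree. Hence the ratio of the $(1,n)$ entries of $\cR(X_l)$ and $X_l$ is asymptotic to $(m+n-1)/(2l)$. So $c$ cannot be replaced in (i) by any number less than $(m+n-1)/4$. By continuity, this remains true if we only admit irreducible nonsingular $M$-matrices. We do not know the best constant. Closing the gap would change only the coefficient of $\log_2(m+n)$ in \eqref{steps}.

Theorem \ref{height} also applies to quasi-birth-death processes. Let $A_{-1},A_0,A_1$ be nonnegative matrices of order $n$ with a substochastic sum, and suppose that the iteration
$$
X_0=0,\qquad X_{l+1}=(I-A_0-A_1X_l)^{-1}A_{-1}
$$
is well defined. This is \eqref{rec} for the substochastic matrix $P$ with $E=H=(I-A_0)^{-1}A_{-1}$ and $F=G=(I-A_0)^{-1}A_1$. For $l\ge1$ the residual $A_{-1}+A_0X_l+A_1X_l^2-X_l$ equals both $A_1\Delta_lX_l$ and $(I-A_0-A_1X_l)\Delta_{l+1}$. Therefore, with $c=3n^3(3n+2)$,
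$$
0\le A_{-1}+A_0X_l+A_1X_l^2-X_l\le\frac{c}{l-c}\,X_l\qquad(l>c).
$$
The logarithmic reduction algorithm \cite{lr93} computes $X_l$ for $l=2^{k+1}-1$. Its entrywise relative residual is thus $O(n^42^{-k})$ once $2^k>c$, with an absolute implied constant.

\end{document}
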